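# Machine Coaching Depends on Which Objection Comes First

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine coaching, a human teaches a prioritized rule base by objecting to a machine's explanations. The paradigm's formal guarantee says that, for linearly ordered rules, one valid objection per randomly drawn context suffices for efficient learning, however ties among objections are broken. We show that this guarantee is false if one-way functions exist. For a coach who favors short objections, under any precedence among the types of objection, such a learner exists if and only if all Boolean circuits are efficiently PAC learnable from labels alone.

We then repair the paradigm. Suppose that the coach reports unrecognized rules first, then challenges the first wrong step, and otherwise supplies the earliest missing step. Every propositional knowledge base becomes efficiently learnable, even with cyclic rules and arbitrary priorities. One that is k rules or priority pairs away from the coach's is debugged with at most k + 1 objections. For linear priorities over R rules, k insertions, deletions, or moves cost O(k log R) objections with high probability. Both bounds are optimal up to constant factors.

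## 1 Getting Knowledge Out of Objections

McCarthy [1959] asked for a machine that improves by being told things. Machine coaching [Michael, 2017; 2019] gives this request a learning-theoretic form. A machine shows the rules behind its conclusions, and a human objects that a rule is unrecognized, superfluous, missing, or open to a counterargument. The hope is that such objections transfer knowledge that labels cannot, without asking the human to program.

This hope rests on Theorem 4.3 of Michael [2019]. It asserts that linearly prioritized knowledge bases are efficiently learnable from objections, even by a *passive* learner, which makes one prediction on each context that it happens to meet. The guarantee has since been presented as showing that coaching succeeds where learning from input-output pairs fails [Kakas and Michael, 2020]. Michael also hypothesizes that coaching is a good way to debug knowledge first acquired by other means, but gives no bound for that task.

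We show that both matters turn on a choice that the protocol leaves open: which objection to raise when several apply.

For a coach who prefers short objections, passive coaching is exactly as hard as learning arbitrary circuits from labels (Theorem 4.2). No reordering of the four types of objection helps. If one-way functions exist, even R^(1−α) predictions per context do not help, where R is the number of rules and α > 0 is fixed. Under the published order of the types, hardness survives uniformly random tie-breaking. Under that order it also survives telling the machine every rule in advance, unless DNF formulas are efficiently learnable (Theorem 4.4).

A coach who raises the same objections in the order of reasoning makes every objection count (Theorem 4.5). Passive learning then needs no restriction on priorities, and the cost of debugging is governed by the number of bugs.

## 2 Valid Advice via Uninformative Arguments

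Consider an assistant that decides each morning which of a hundred messages to deliver. For each message, its user believes the following, with later rules overriding earlier ones:

- r₁: by default, deliver the message
- r₂: by default, the message is not urgent
- r₃: if the message is not urgent, then do not deliver it

The user also has an intricate private theory of urgency that overrides r₂. This theory is what the assistant needs to acquire. Two mornings might go as follows.

> **Assistant:** I held back the third message, by r₂ and r₃.
>
> **User:** You missed a rule. Messages get delivered.

> **Assistant:** I delivered the seventh message, by r₁.
>
> **User:** Messages are normally not urgent, and those can wait.

Both objections are valid. The first names a rule that belongs in the user's explanation. The second gives a counterargument that the user's knowledge does not defeat. Yet each conveys only the label of one message.

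The first objection also exposes the gap in the published proof. The learner there responds by giving r₁ priority over r₃. But r₁ prevailed because a third argument, which the user did not mention, defeated r₂.

With a single message, the assistant could corner the user into mentioning that argument. With a hundred, an easy complaint remains available until all hundred decisions are right at once. The assistant must therefore master urgency from labels before it hears anything about urgency.

A user who instead reported the earliest omission in their own reasoning would say: "Messages from the school are urgent." This is the discipline behind our positive result.

## 3 Coaching among Other Forms of Supervision

Intermediate information can make hard concepts easy. Circuits are learnable when taught one gate at a time [Rivest and Sloan, 1988], and chains of thought can remove the hardness of learning from final answers [Joshi et al., 2025]. In those models the teacher does not choose what to disclose. Dasgupta and Luby [2017] let an expert choose which part of a prediction to correct, and prove statistical guarantees. The obstacle that we identify is computational.

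Closest to our negative result, Joshi et al. [2026] show that chains of thought from several correct reasoners can be cryptographically uninformative. Here there is a single knowledge base, and the coach must answer whatever explanation the learner devises. Protecting part of a target with unguessable strings follows Angluin and Kharitonov [1995]. We also use a decoding rule from the direct product theorem of Impagliazzo and Wigderson [1997].

On the positive side, locating the first faulty step goes back at least to algorithmic debugging [Shapiro, 1983]. Under argumentation, a step can also fail because of arguments that neither party accepts, and these never appear in an accepted explanation. We show that each objection can nonetheless be charged to one rule or one priority. To debug linear orders we combine weighted majority [Littlestone and Warmuth, 1994] with the approximate halving of Goldman, Rivest and Schapire [1993].

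## 4 A Theory of Coaching by Objections

We work in the propositional framework of Michael [2019]. A *context* x is a consistent set of literals. A *rule* φ ⇝ τ has a conjunction of literals as its body (⊤ if empty) and a literal as its head. Rules conflict if their heads do. A *knowledge base* κ = ⟨ϱ, ≻⟩ is a finite set of rules with an irreflexive antisymmetric relation on conflicting pairs. It is *linear* if ≻ is the restriction of a linear order to those pairs.

An *argument* for τ in x under ϱ is a minimal collection of facts from x and rules from ϱ that yields τ by modus ponens. Its rule with head τ, if any, is its *crown*. By minimality, each of its rules is the crown of a subargument. A rule crowns some argument exactly when its body can be derived without using its head, which can be tested in polynomial time.

An argument for τ *attacks* a rule r with the opposite head, and every argument containing r, if τ ∈ x or if its crown r′ satisfies r ⊁ r′. Let σ₀ = ∅, and let σᵢ₊₁ contain the arguments all of whose attackers are attacked by σᵢ. The union σ is the *grounded model*. It has no internal attacks, and it contains exactly the arguments whose attackers it attacks [Dung, 1995]. It is therefore closed under subarguments.

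Write σ̃ for the set of rules occurring in σ. For a set y of rules, let I(y) consist of x and the heads of y. Then I(σ̃) is the set of conclusions of σ.

We first describe σ̃ one rule at a time, in the spirit of the procedure in Theorem 4.2 of Michael [2019]. We use the following terms.

- A rule r ∉ y *extends* y if it occurs in an argument under y ∪ {r}. A *trace* is a list in which each rule extends its predecessors.
- A rule is *live* at y if it crowns an argument under ϱ none of whose heads conflicts with I(y).
- A rule r is *safe* at y if its head does not conflict with I(y), and r ≻ r′ for every conflicting r′ that is live at y.
- If i is least such that σᵢ uses a rule outside y, then any rule used in σᵢ that extends y is an *earliest missing rule*.

**Lemma 4.1** *Let y ⊆ σ̃ be a trace.*

*(a) An argument under ϱ is attacked by σ if and only if one of its heads conflicts with I(σ̃).*

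*(b) If r ∈ ϱ ∖ σ̃ extends y, then r is attacked by an argument that σ does not attack, and r is not safe at y.*

*(c) If y ≠ σ̃, then an earliest missing rule exists, and each such rule is safe at y.*

**Proof:** (a) The forward direction is immediate. Conversely, let β contain a rule r whose head conflicts with the conclusion of some α ∈ σ. If α attacks r, we are done. Otherwise r outranks the crown of α, so the subargument of β crowned by r attacks α. That subargument is then attacked by σ, and so is β.

(b) Take an argument under y ∪ {r} that contains r. It is not in σ, so it has an attacker β that σ does not attack. An attack on a rule of y would also hit an argument of σ, so β attacks r. If the head of r conflicts with x, then r is not safe. Otherwise β has a crown r′ with r ⊁ r′, and r′ is live at y by (a).

(c) Let i be as in the definition, and take an argument of σᵢ with a rule outside y. Its first such rule, in order of derivation, extends y. This proves existence.

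Now let r be any earliest missing rule, occurring in α ∈ σᵢ. By (a), its head does not conflict with I(y). Suppose that a conflicting r′ with r ⊁ r′ is live at y through an argument β. Then β attacks α, so σᵢ₋₁ attacks β. All conclusions of σᵢ₋₁ lie in I(y), so a head of β conflicts with I(y), a contradiction. □

In particular, starting from the empty trace and appending safe rules that extend it, for as long as possible, produces σ̃.

Given a context x and a predicted set y of rules, the protocol of Michael [2019] allows four types of objection, listed there in this order:

1. *unrecognized:* a rule in y ∖ ϱ;
2. *superfluous:* a rule of y that occurs in no argument under y;
3. *incomplete:* a rule of σ̃ that extends y;
4. *indefensible:* the rules of an argument under ϱ that attacks an argument under y and is not attacked by σ.

A *coach* returns some valid objection, and accepts y if there is none. An *efficient passive conformant learner* makes one prediction on each of a sequence of contexts drawn from an unknown distribution. With probability 1 − δ, it outputs a hypothesis whose prediction is accepted on all but an ε fraction of contexts. Learning and evaluation take time polynomial in 1/ε, 1/δ, and given bounds on the sizes of κ and x. The same definition applies to any class of feedback functions f(x, y) that have a distinguished accepting answer.

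A *precedence* is an ordering of the four types. The *length* of an objection is the number of literal occurrences in its rules. A coach is *terse* for a precedence if it uses the first type that applies and, whenever that type has objections with at most two rules, returns the shortest of these, breaking ties lexicographically. Polynomial-time terse coaches exist, since Lemma 4.1(a) reduces finding a counterargument to testing liveness at σ̃.

Finally, call a feedback class *resolvable* if two conditions hold. Its functions are computable in polynomial time from their representations, and a deterministic polynomial-time procedure reaches an accepted prediction on any single input x by calling f(x, ·) repeatedly.

**Theorem 4.2** *Fix any precedence and any polynomial-time terse coach for it. The following are equivalent.*

*(i) Linear knowledge bases have an efficient passive conformant learner under this coach.*

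*(ii) Boolean circuits are PAC learnable in polynomial time, with arbitrary polynomial-time hypotheses.*

*(iii) Every resolvable feedback class has an efficient passive conformant learner.*

*In particular, (i) is false if one-way functions exist.*

The main implication is from (i) to (ii). To prove it, we turn a function c : {0,1}ⁿ → {0,1} into a knowledge base that behaves as in Section 2.

Fix integers m and λ ≥ 4. A context encodes m inputs z₁, …, zₘ as literals, and contains 2λ padding atoms, arranged in λ pairs. Its *labels* are cⱼ = c(zⱼ). For each j ≤ m we use the rules

Dⱼ: ⊤ ⇝ dⱼ,  Nⱼ: ⊤ ⇝ ¬oⱼ,  Xⱼ: ¬oⱼ ⇝ ¬dⱼ.

Here Xⱼ ≻ Dⱼ, and every rule with head oⱼ outranks Nⱼ. A prediction y is a *hit* if {j : Dⱼ ∈ y} = {j : cⱼ = 1}.

The *stalemate* consists of ⊤ ⇝ u and ⊤ ⇝ v, together with the stronger rules v ⇝ ¬u and u ⇝ ¬v. It provides an argument for u that σ neither contains nor attacks.

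To *compile* a circuit on zⱼ, write it with binary AND and OR gates over literals. Give each gate an atom from a fixed list of names. Write one rule for each AND gate and two for each OR gate, and a *final* rule whose body is the output gate. All these rules are *secret*. Each has an independent random *password* added to its body, consisting of one atom from each padding pair. All other rules are *public*.

We complete the knowledge base in one of three ways.

**Version A.** Add the stalemate and the rules Oⱼ: ⊤ ⇝ oⱼ. Compile ¬c on each zⱼ, adding u to every secret body. The final rule has head ¬oⱼ and outranks Oⱼ.

**Version B.** Add the stalemate. Compile c on each zⱼ, with a final rule whose head is oⱼ. Add the public rule u ⇝ h for every gate atom h and for every h = oⱼ.

**Version C.** Here c is a DNF with terms T₁, …, T_S, and no rule is secret. Fix three padding atoms p, p′, p″. For each j, each i ≤ S, and each literal ℓ over the variables of zⱼ, add

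Oⱼᵢ: p ∧ p′ ∧ p″ ⇝ tⱼᵢ,  Pⱼᵢ: tⱼᵢ ⇝ oⱼ,  ¬oⱼ ∧ ¬ℓ ⇝ ¬tⱼᵢ.

The last rule lies above Oⱼᵢ if ℓ ∈ Tᵢ, and below it otherwise.

All three versions are linear. After padding c to a given size, their public rules depend only on the size parameters.

**Lemma 4.3** *Use version A or C if "incomplete" precedes "indefensible", and version B otherwise. Only hits are accepted. Moreover, a polynomial-time simulator, given only the size parameters, x, y, and the labels, returns the terse coach's objection whenever y is not a hit and contains no secret rule.*

**Proof:** We first compute σ̃ by appending safe rules. Neither ⊤ ⇝ u nor ⊤ ⇝ v ever becomes safe, so no rule with u or v in its body is appended.

In version A, if cⱼ = 1, the final rule crowns no argument, so Oⱼ is safe. Once Oⱼ is appended, Xⱼ is not live, so Dⱼ is safe. If cⱼ = 0, then the final rule blocks Oⱼ, the rule Oⱼ blocks Nⱼ, and Xⱼ blocks Dⱼ, each by being live and stronger. Hence σ̃ = {Oⱼ, Dⱼ : cⱼ = 1}.

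In version B, the secret rules evaluate the circuit, and Nⱼ is blocked by u ⇝ oⱼ. Thus σ̃ consists of the secret rules that fire and the rules Dⱼ with cⱼ = 1.

In version C, suppose that zⱼ satisfies Tᵢ. Then Oⱼᵢ is safe, and after it Pⱼᵢ. With oⱼ concluded, no rule that needs ¬oⱼ is live, so all the remaining O and P rules of block j follow, and so does Dⱼ. If cⱼ = 0, every Oⱼᵢ has a stronger live opponent, Pⱼ₁ blocks Nⱼ, and Xⱼ blocks Dⱼ. Block j then contributes nothing.

In every version, Dⱼ ∈ σ̃ exactly when cⱼ = 1. When cⱼ = 0, the argument {Nⱼ, Xⱼ} is a valid objection to Dⱼ. So only hits are accepted. In versions A and C, the labels determine all of σ̃.

Call an argument *short* if its length is at most 3. Short arguments have at most two rules, all public, and their crowns have fixed priorities against public rules. By Lemma 4.1(a), σ attacks a short argument exactly when it contains some Nⱼ with cⱼ = 1. The simulator can therefore list all valid short counterarguments. It can also handle the first two types of objection, since the unrecognized rules of y are just those that are not public.

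In versions A and C, the simulator handles "incomplete" from σ̃. If the coach reaches "indefensible", then y contains every Dⱼ with cⱼ = 1. As y is not a hit, it also contains some Dⱼ with cⱼ = 0. A short counterargument exists, so the coach's choice is on the simulator's list.

In version B, every argument without secret rules is short. An argument with secret rules has a secret crown, whose head h is a gate atom or some oⱼ. Any rule of y that it attacks is unrecognized or is Nⱼ, and is also attacked by the short argument {⊤ ⇝ u, u ⇝ h}. So the simulator can tell whether "indefensible" applies, and what the coach then says. If the coach reaches "incomplete", then y contains no Dⱼ with cⱼ = 0. It therefore lacks some Dⱼ with cⱼ = 1, and the first such rule is the coach's choice. □

**Proof of Theorem 4.2:** (i) ⇒ (ii). Let c be an unknown circuit of size at most S, and suppose that we have labeled examples from a distribution P. Put m = λ = n + S, enlarging S if necessary. Form each context from m independent examples, and use version A or B as in Lemma 4.3.

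Run the learner with ε = δ = 1/4, and let its hypothesis make one last prediction on a fresh context. Let M = poly(n + S) bound the time of the whole run. Against the real coach, the last prediction is a hit with probability at least 9/16.

Now run it for M steps against the simulator, which may answer arbitrarily where Lemma 4.3 does not apply. The two runs coincide up to and including the first prediction that is a hit or contains a secret rule. The simulated run is independent of the passwords, so it writes a secret rule with probability at most M·|ϱ|·2^(−λ) ≤ 1/16. It therefore contains a hit with probability at least 1/2.

Choose i ≤ M uniformly, stop the simulated run just before its i-th context, and fix its remaining coins. Reading off which rules Dⱼ it predicts next defines an efficient map g from m inputs to m guessed labels. (If the run has ended, let g be arbitrary.) Over the choice of g and of fresh inputs, all m guesses are correct with probability at least 1/(2M).

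To predict c(z), place z at a uniformly random position j and fill the other positions with labeled examples. Count the errors e that g makes on those other positions. Output the j-th guess with probability 2^(−e), and a fair coin otherwise.

The full tuple of inputs is independent of j. Conditioned on g and on a tuple on which g makes E errors, the probability of being right minus that of being wrong is

[(m − E)·2^(−E) − E·2^(−(E−1))] / m = (1 − 3E/m)·2^(−E).

This equals 1 at E = 0, is nonnegative for E ≤ m/3, and is always at least −2^(1−m/3). Its expectation is thus at least 1/(2M) − 2^(1−m/3) ≥ 1/(4M). Sampling polynomially many such predictors and validating them gives a weak learner for every P. Distribution-free weak learnability implies PAC learnability [Schapire, 1990].

(ii) ⇒ (iii). Let the resolving procedure make q calls, repeating its last prediction if it finishes early. On predictions of the relevant length, f is a circuit of polynomial size with polynomially many output bits.

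We learn approximations g₁, …, g_q to f in turn. Let yₜ(x) be the t-th prediction of the clocked procedure when its earlier calls are answered by g₁, …, gₜ₋₁. Draw fresh inputs, submit yₜ(x) on each, and PAC learn every output bit of f on the distribution of (x, yₜ(x)). This gives gₜ with error at most ε/q, except with probability δ/q. The target circuit is the same at every stage, so its size does not compound. On all but an ε fraction of inputs, every simulated answer is correct, and y_q(x) is accepted.

(iii) ⇒ (i). A trace contained in σ̃ admits only objections of incompleteness. Starting from the empty trace and appending each named rule therefore reaches acceptance within |ϱ| + 1 calls, so the class is resolvable.

Finally, one-way functions yield pseudorandom functions [Håstad et al., 1999; Goldreich et al., 1986], which contradict (ii). □

The same construction rules out several natural ways around the theorem.

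**Theorem 4.4** *The following hold for linear knowledge bases.*

*(a) If one-way functions exist, then for every precedence and every fixed α > 0, no efficient learner succeeds under a terse coach, even if it may make |ϱ|^(1−α) predictions on each drawn context.*

*(b) Under the published precedence with a terse coach, an efficient passive learner implies that DNF formulas are PAC learnable in polynomial time. This holds even if it is given ϱ and all bodies have at most three literals.*

*(c) Under the published precedence, an efficient passive learner implies that circuits are PAC learnable in polynomial time, also when the coach chooses uniformly among all objections of the first applicable type.*

*(d) Unconditionally, under the published precedence with a terse coach, the learner of Michael [2019] takes 2^Ω(m) rounds in expectation on a knowledge base with O(m) rules of bounded length.*

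**Proof:** (a) Let c be a pseudorandom function on n = λ bits, and draw inputs uniformly. Then R = |ϱ| ≤ mλᵇ for a constant b. Take m = λᵃ for an integer a ≥ (b + 1)/α, so that T = R^(1−α) ≤ m/λ. As before, a successful learner gives a simulated run that contains a hit with probability at least 1/2.

Replace the labels with independent fair coins. This changes the probability negligibly, by pseudorandomness and because inputs are unlikely to repeat. Fix everything except the labels of one context. On a given prediction, the simulator has at most R³ possible answers. So at most R^(3T) different predictions can ever be made on that context, and each is a hit for only one label vector. The probability of any hit is at most M·R^(3T)·2^(−m), which is negligible. This is a contradiction.

(b) Repeat the proof of (i) ⇒ (ii) with version C.

(c) Start from version A, with R₀ rules, and put L = R₀ + λ. Add the public rule u ⇝ e₀. For i < L and b ∈ {0,1}, add the public rules eᵢ ⇝ wᵢᵇ and wᵢᵇ ⇝ eᵢ₊₁. Change the body of each Nⱼ to e_L. The set σ̃ is unchanged, so the first three types can still be simulated.

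When the fourth type is reached without a hit, there are at least 2^L valid public counterarguments crowned by some Xⱼ. Arguments with secret rules use none of the added rules, so there are at most 2^(R₀) of them. The coach's choice is therefore public except with probability 2^(−λ). Grouped by crown, the valid public counterarguments form known classes of size 1 or 2^L, which the simulator can sample. The simulation error over the run grows by at most M·2^(−λ), and the reduction goes through.

(d) Use version A with n = 1, c(z) = z, λ = 4, and uniform inputs. That learner stores only rules named by the coach, and predicts the rules of its own grounded model. Until its first hit it holds only public rules, none of which mentions a context atom. Its prediction is thus independent of the current context, and is a hit with probability 2^(−m). It cannot stop before being accepted. □

We now turn to the repair. Let the machine present its rules as a list. A coach is *orderly* if it chooses among the valid objections as follows.

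- **(O1)** If some rule is unrecognized, it names one.
- **(O2)** Otherwise, if the list is a trace with a rule outside σ̃, it gives a valid counterargument against the first such rule.
- **(O3)** If the list is a trace properly contained in σ̃, it names an earliest missing rule.

Lemma 4.1 shows that these objections exist. An orderly coach needs no memory of earlier rounds, never sees the machine's knowledge base, and never states a priority.

**Theorem 4.5** *Let the coach be orderly, with knowledge base κ = ⟨ϱ, ≻⟩, and let the machine start from κ₀ = ⟨ϱ₀, ≻₀⟩. Contexts may be chosen adversarially, with one prediction on each.*

*(a) Let k = |ϱ △ ϱ₀| + |≻ △ ≻₀|, where △ is symmetric difference. A deterministic learner, taking polynomial time per round, receives at most k + 1 objections. If on η rounds the coach gives a valid objection that violates (O2) or (O3), the bound is k + 1 + 2η.*

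*(b) Suppose that both knowledge bases are linear, and that the list for κ arises from that for κ₀ by k ≥ 1 insertions, deletions, or moves of a rule. Given R ≥ max(2, |ϱ ∪ ϱ₀|), a randomized learner, taking polynomial time per round, receives O(k log R) objections with probability 1 − δ.*

*In the worst case every learner receives Ω(k) objections in (a), and Ω(k log R) in (b) for k ≤ R/2, in expectation.*

Both learners keep a set K of rules and a relation ⊳ that estimates ≻. They predict by appending safe rules for as long as possible, with liveness and safety computed from ⟨K, ⊳⟩. The key fact is that each objection can be charged to a single defect.

**Lemma 4.6** *If K ⊆ ϱ, then every orderly objection to this prediction either contains a rule of ϱ ∖ K, or lets the learner find, in polynomial time, a conflicting pair on which ⊳ and ≻ disagree.*

**Proof:** The prediction y is a trace of recognized rules, so the objection comes from (O2) or (O3). Assume that it contains only rules of K.

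Under (O2), let r be the first wrong rule, y′ the list before it, and β the counterargument. The head of r does not conflict with x, so β has a crown r′ with r ⊁ r′. By Lemma 4.1(a), no head of β conflicts with I(y′) ⊆ I(σ̃). Thus r′ was live at y′ for the learner. Since the learner judged r safe, r ⊳ r′.

The learner can identify this pair. The rule r′ is the one whose head occurs in no body of β. Since that head does not conflict with I(y′), the rule r is the first in y that conflicts with r′.

Under (O3), the named rule r extends y, and is truly safe at y by Lemma 4.1(c). The learner did not append it. So it holds a conflicting rule r′, live at y under K, for which r ⊳ r′ fails. Since K ⊆ ϱ, this rule is also live under ϱ. Hence r ≻ r′. □

**Proof of Theorem 4.5:** Both learners begin with K = ϱ₀. They predict all of K and delete each rule reported as unrecognized, until some other answer arrives. This costs at most |ϱ₀ ∖ ϱ| + 1 objections and ensures K ⊆ ϱ.

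(a) Start with ⊳ = ≻₀. After an objection, add its new rules to K. If it has none, reverse the truth value of ⊳ on the pair from Lemma 4.6, doing nothing if no pair is found. An orderly objection lowers |ϱ ∖ K| + |⊳ △ ≻| by at least one. Any other valid objection preserves K ⊆ ϱ and raises this quantity by at most one. Both bounds follow.

(b) Call a rule *touched* if it was inserted or moved. There are at most k touched rules, and the other rules of ϱ keep their initial relative order. At most k objections bring new rules. We let ⊳ orient every pair, so each remaining objection yields an *error*: a pair that ⊳ orders wrongly.

Put Λ = log₂(R + 1) and B = ⌈16Λ⌉. A rule becomes *marked* when it is newly added, or once it has taken part in B errors. Define ⊳ in three cases.

1. Two unmarked rules are compared by the initial order.
2. A marked rule a keeps a weight, initially 1, on each of the at most R + 1 gaps in the initial list. It is compared with an unmarked rule by a weighted vote, each gap voting as if a were placed there. After an error of this kind, the weights of the gaps that voted wrongly are halved.
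3. For two marked rules, consider the linear orders of all marked rules that agree with the corrections from earlier errors of this third kind. Choose a direction taken by at least 2/5 of these orders.

The third comparison can be made by sampling. Linear extensions of a partial order can be sampled to within total variation γ in time polynomial in its size and log(1/γ) [Bubley and Dyer, 1999]. Only polynomially many estimates are needed before the bound below is reached, so all can be made accurate with probability 1 − δ.

Consider any time at which there have been E errors and there are μ marked rules. Then μ ≤ k + 2E/B. Call an error *tainted* if it involved a touched rule that was unmarked at the time. There are at most kB tainted errors, and every error of the first kind is tainted.

For each marked a, some gap places a correctly relative to all other untouched rules. This gap loses weight only on tainted errors, while each error of the second kind for a removes at least a quarter of a's total weight. If a has Eₐ such errors, of which tₐ are tainted, then

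2^(−tₐ) ≤ (R + 1)(3/4)^(Eₐ), and so Eₐ ≤ 2.5(Λ + tₐ).

The number of orders in the third case starts at 1 and never falls below 1, because the true order is among them. Marking a rule multiplies it by at most R, and an error of the third kind multiplies it by at most 3/5. So there are at most 1.5μΛ such errors. Altogether,

E ≤ 2.5kB + 4μΛ ≤ 2.5kB + 4kΛ + E/2.

Hence E ≤ 5kB + 8kΛ = O(k log R).

For the lower bounds, take rules aᵢ: pᵢ ⇝ τ for i ≤ k, and bⱼ: qⱼ ⇝ ¬τ for 1 ≤ j < 2ʰ. Fix the order of the bⱼ, and place each aᵢ independently and uniformly in one of their 2ʰ gaps. In the context {pᵢ, qⱼ}, a coach with fixed tie-breaking reveals at most whether aᵢ ≻ bⱼ, and the two cases require different predictions.

For each i, present the h contexts of a binary search for the gap of aᵢ. Each outcome is a fair coin given the past, so any learner receives at least kh/2 objections in expectation. Taking h = 1 and ≻₀ = ∅ proves the bound for (a). Taking h = ⌊log₂(R − k + 1)⌋ proves it for (b). □

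**Corollary 4.7** *Under orderly coaches, the class of all propositional knowledge bases has an efficient passive conformant learner.*

**Proof:** Run the learner of Theorem 4.5(a) from the empty knowledge base. It receives at most Q objections, for a known Q polynomial in the size of κ, and after its first round it changes its hypothesis only upon an objection. Stop once a hypothesis has been accepted ⌈ε⁻¹ ln((Q + 1)/δ)⌉ times in a row. Each of the at most Q + 1 hypotheses passes this test with probability at most δ/(Q + 1) if its error exceeds ε. □

If one-way functions exist, neither (O2) nor (O3) can be dropped from the corollary.

Without (O2), take a coach that obeys (O1) and (O3) and is otherwise terse in the published precedence. It can be simulated on version A, where the rules Oⱼ of σ̃ enter at the first stage and the rules Dⱼ at the second.

Without (O3), take a coach that obeys (O1) and (O2), using short counterarguments when it can, and is otherwise terse with "indefensible" before "incomplete". It can be simulated on version B. There the first wrong rule of a trace of public rules is ⊤ ⇝ u, ⊤ ⇝ v, some Nⱼ, or some Dⱼ with cⱼ = 0, and each has a short valid counterargument. In both cases the proof of (i) ⇒ (ii) applies.

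## 5 Consequences and Open Directions

Our results support the goals of machine coaching while changing the condition under which they are met. An objection can fully justify rejecting a prediction and still teach no more than a label. Under an orderly coach, by contrast, the number of objections is at most one more than the number of single-rule and single-priority edits needed by a programmer who already knew where every bug was. This suggests a concrete interface: show the derivation in order, ask for the first step that the user rejects, and only then ask for the first thing that the user would have concluded and the machine did not.

The results have limits. The negative ones are worst-case statements, and they do not cover learners that may choose or revisit contexts without restriction. The positive ones assume a propositional language, a shared vocabulary, and objections that are valid even when they are out of order.

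Three questions seem worth pursuing next: (i) whether the O(k log R) bound survives advice that is occasionally false; (ii) what replaces an earliest missing rule when the two parties use different intermediate concepts; and (iii) how often people raise objections in order when prompted. Theorem 4.5(a) makes the last question quantitative, since each lapse costs at most two extra objections.

## References

[Angluin and Kharitonov, 1995] D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 50(2).

[Bubley and Dyer, 1999] R. Bubley and M. Dyer. Faster random generation of linear extensions. *Discrete Mathematics*, 201.

[Dasgupta and Luby, 2017] S. Dasgupta and M. Luby. Learning from partial correction. arXiv:1705.08076.

[Dung, 1995] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2).

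[Goldman, Rivest and Schapire, 1993] S. Goldman, R. Rivest, and R. Schapire. Learning binary relations and total orders. *SIAM J. Computing*, 22(5).

[Goldreich et al., 1986] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *JACM*, 33(4).

[Håstad et al., 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 28(4).

[Impagliazzo and Wigderson, 1997] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. *STOC*.

[Joshi et al., 2025] N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*.

[Joshi et al., 2026] N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737.

[Kakas and Michael, 2020] A. Kakas and L. Michael. Abduction and argumentation for explainable machine learning: A position survey. arXiv:2010.12896.

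[Littlestone and Warmuth, 1994] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2).

[McCarthy, 1959] J. McCarthy. Programs with common sense. *Mechanisation of Thought Processes*.

[Michael, 2017] L. Michael. The advice taker 2.0. *Commonsense*.

[Michael, 2019] L. Michael. Machine coaching. *IJCAI Workshop on Explainable Artificial Intelligence*.

[Rivest and Sloan, 1988] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*.

[Schapire, 1990] R. Schapire. The strength of weak learnability. *Machine Learning*, 5(2).

[Shapiro, 1983] E. Shapiro. *Algorithmic Program Debugging*. MIT Press.
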